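# Approximate Viability in Polynomial Time for Damped, Decoupled LTI Subsystems That Share an Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block diagonalizing the state matrix does not split a viability problem, because the blocks still compete for one input. We show that it can nevertheless remove the curse of dimensionality at any fixed accuracy. Consider blocks of bounded dimension with no eigenvalues on the imaginary axis, and a shared input of bounded Euclidean norm. The state constraint is a product of arbitrary compact sets, one for each time scale, given by distance oracles. Each block is scaled so that its constraint and its forced response have size at most one.

For every fixed $\varepsilon>0$ we give an algorithm that accepts every state of the infinite-horizon viability kernel. For each accepted state it returns an input that violates the constraint by at most $\varepsilon$, after the unstable initial coordinates are moved by at most $\varepsilon$. For stable systems no move is needed and any horizon is allowed. The running time is polynomial in the size of the data and in the largest quality factor of a block. No convexity of the state constraint and no separation of time scales is assumed. Two oracle lower bounds show that the product structure cannot be dropped and that the degree of the polynomial must grow with $1/\varepsilon$.

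## 1 Introduction

Many control systems must keep their state inside a safe envelope using bounded actuators. The states from which this is possible form the *viability kernel* [1]. For envelopes of arbitrary shape the kernel is computed on a grid [2, 3], at a cost that is exponential in the number of states.

For linear time-invariant (LTI) systems it is natural to change coordinates so that the dynamics fall into small blocks. Kaynama and Oishi [4] studied this idea for constraints that are products in the new coordinates. They pointed out that a block diagonal $A$ is not enough for their purpose: each block may be viable by itself while no single input serves them all. They therefore removed the input from one subsystem by a modified Riccati transformation, and treated the remaining coupling as an adversary. The transformation exists only under restrictive conditions, and they left open how much accuracy the adversary costs.

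The question behind their work is whether small blocks and product constraints make viability tractable when the input is shared. This paper answers that question for hyperbolic blocks.

1. We decide viability up to any fixed relative margin $\varepsilon$, and synthesize an input, in time $N^{(d/\varepsilon)^{O(1)}}$ (Theorem 1, proved in Sections 3 and 4). Here $d$ bounds the block dimension, and $N$ is the size of the data plus the largest quality factor. The numbers of states, inputs and time scales are unrestricted. The horizon may be infinite, and for stable systems it may also be finite. For unstable systems the margin also applies to the initial state.
2. We show that a constraint coupling different time scales can force exponentially many oracle queries, even for stable scalar blocks and a single input. We also show that the exponent in Theorem 1 must be $\Omega(\varepsilon^{-2})$ (Section 5).

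Our exponent is large, so this is a complexity result and not a practical algorithm.

The proof rests on the fact that a bounded input has bounded power. It can excite many time scales independently at a chosen instant, but not at most instants. Every trajectory therefore passes, in every time window, near one of polynomially many states, as far as the blocks active in that window are concerned. We cut time recursively at such instants and use dynamic programming. A second energy argument shows that the errors of the dynamic program do not accumulate over the levels of the recursion.

### 1.1 Related Work

The projection method of [5] and the transformation of [4] treat neglected coupling as a disturbance. They are conservative, and their loss cannot be reduced at will. The decomposition of [6] is exact for several reachability problems, but not for keeping the state in a product set with a shared input. This failure is known as the leaking corner. In [7] it is addressed by intersecting the admissible control sets of the subsystems. Singular perturbation methods [8, 9] give safety guarantees when two time scales are sufficiently separated.

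For convex constraints there are scalable Lagrangian methods [10]. For incrementally stable systems, input sequences can replace grid points as the states of a finite abstraction [11]. The size of that abstraction is exponential in the number of samples needed to forget the initial state. On the negative side, exact verification of controlled invariance is coNP-complete for polytopes in discrete time [12]. We know of no earlier method that reaches arbitrary accuracy in time polynomial in the number of states for the class considered here.

Several of our tools are borrowed. Dynamic programming over a recursive dissection with few interfaces follows Arora [13]. The greedy decompositions are matching pursuit [14], used as in the weak regularity lemma of Frieze and Kannan [15]. Sparse approximation by sampling is due to Maurey [16]; see [17] for its use in approximation schemes. Stopping times controlled by an energy go back to Carleson's corona construction [18]. Lemma 3 is a standard shadowing argument [19]. The new steps are Propositions 1 and 3.

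## 2 Problem Statement

Consider
$$\dot x_i=A_ix_i+B_iu,\qquad i=1,\dots,m,\qquad u(t)\in\mathcal U\subset\mathbb R^p, \tag{1}$$
where each *block* $x_i$ has dimension at most $d$. We write $|\cdot|$ for the Euclidean and spectral norms, and put $\|x\|=\max_i|x_i|$. The closed $\varepsilon$-neighborhood of $\mathcal K$ in this norm is $\mathcal K^\varepsilon$. An input is *admissible* if it is measurable with values in $\mathcal U$.

**Definition 1 (Viability Kernel).** For $\tau\in(0,\infty]$, $\operatorname{Viab}_\tau(\mathcal K)$ is the set of initial states from which some admissible input keeps the trajectory in $\mathcal K$ up to time $\tau$.

**Assumption 1 (Scaled Hyperbolic Blocks).** The set $\mathcal U$ is a nonempty polytope or ellipsoid in the Euclidean unit ball. Each $A_i$ equals $\operatorname{diag}(A_i^-,A_i^+)$, where either part may be absent. We are given rates $0<\sigma_1\le\dots\le\sigma_m$ and an integer *quality factor* $Q$ such that
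$$A_i^-+(A_i^-)^\top\preceq-2\sigma_i\mathrm{Id},\quad A_i^++(A_i^+)^\top\succeq2\sigma_i\mathrm{Id},\quad |B_i|\le\sigma_i,\quad |A_i|\le Q\sigma_i .$$

The system is *stable* if every $A_i^+$ is absent. A *subsystem* consists of all blocks whose rates $\sigma_i$ have one common value $\sigma$. Its dimension is unrestricted.

**Assumption 2 (Product Constraint).** We have $\mathcal K=\prod_\sigma\mathcal K_\sigma$, with one nonempty compact factor for each subsystem, and $\|x\|\le1$ on $\mathcal K$. An oracle returns the $\|\cdot\|$-distance to $\mathcal K_\sigma$ to any requested precision.

**Remark 1.** A product over the individual blocks, as assumed in [4], is a special case of the product structure in Assumption 2. Any block without imaginary eigenvalues satisfies Assumption 1 after a Lyapunov change of basis within the block and a rescaling. The scaling fixes the meaning of $\varepsilon$: it is relative to the larger of the radius of the constraint and the bound $|B_i|\max_{\mathcal U}|u|/\sigma_i$ on the forced response. In real modal coordinates $d\le2$, and $Q$ can be taken as the largest ratio $|\lambda|/|\operatorname{Re}\lambda|$ over the eigenvalues, rounded up. The stiffness $\sigma_m/\sigma_1$ does not enter $Q$.

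**Problem 1 (Viability With Margin).** Given $x^0$ with $\|x^0\|\le1$ and $\varepsilon\in(0,\frac12]$, accept or reject $x^0$ so that:

1. every $x^0\in\operatorname{Viab}_\tau(\mathcal K)$ is accepted;
2. on acceptance, an admissible input is returned that keeps in $\mathcal K^\varepsilon$ the trajectory from some $\tilde x^0$, where $\|\tilde x^0-x^0\|\le\varepsilon$ and $\tilde x^0$ has the same stable coordinates as $x^0$.

All data are rational. Let $N$ be their total bit length plus $Q$.

**Theorem 1 (Main Result).** *Let Assumptions 1 and 2 hold. Suppose that $\tau=\infty$, or that the system is stable. Then a deterministic algorithm solves Problem 1 in time $N^{(d/\varepsilon)^{O(1)}}$, with oracle calls counted at unit cost. The returned input is piecewise constant and is given by a recursive description of that size.*

**Corollary 1.** *For a stable system satisfying Assumptions 1 and 2, and any horizon, the set $\mathcal W$ of accepted states satisfies*
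$$\operatorname{Viab}_\tau(\mathcal K)\subseteq\mathcal W\subseteq\operatorname{Viab}_\tau(\mathcal K^\varepsilon).$$

Running the algorithm on a constraint tightened by $\varepsilon$ thus gives a conservative approximation, and it loses no more than the tightening does.

### 2.1 Preliminaries

Let $P_i$ and $P_i^\perp$ be the projections onto the stable and unstable coordinates of block $i$. For $t\in\mathbb R$ and $a,b\ge0$ define
$$G_i(t)=\begin{cases}e^{tA_i}P_i,&t\ge0,\\-e^{tA_i}P_i^\perp,&t<0,\end{cases}\qquad E_i(a,b)=\operatorname{diag}\big(e^{aA_i^-},e^{-bA_i^+}\big).$$
Then $|G_i(t)|\le e^{-\sigma_i|t|}$, and $G_i$ jumps by the identity at $0$. The $E_i(a,b)$ are contractions, and $E_i(a,b)E_i(a',b')=E_i(a+a',b+b')$. Put $G=\operatorname{diag}(G_1,\dots,G_m)$.

By variation of constants, a solution of $\dot x_i=A_ix_i+f$ on $[0,T]$ satisfies
$$E_i(0,T)x_i(T)-E_i(T,0)x_i(0)=\int_0^TE_i(T-s,s)f(s)\,ds, \tag{2}$$
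$$x_i(s)=E_i(s,T-s)\big(P_ix_i(0)+P_i^\perp x_i(T)\big)+\int_0^TG_i(s-r)f(r)\,dr. \tag{3}$$

**Normalization.** Put $\delta=\varepsilon/400$. If $\tau=\infty$, choose the time unit so that $\sigma_1=1$. If $\tau<\infty$, choose it so that $\tau=1$.

In the second case, a subsystem with $\sigma<\delta$ stays within $\delta$ of its free response under every input. We check that this free response is within $7\delta$ of $\mathcal K_\sigma$ at the times $j/(8Q)$, $0\le j\le 8Q$. If the check fails, $x^0$ is not viable and we reject. If it succeeds, the subsystem stays within $9\delta$ of $\mathcal K_\sigma$ under every input, and we delete it. If nothing remains, we accept. Hence we may assume $\sigma_1\ge\delta$ in both cases.

**Parameters.** Put
$$\eta=\frac{\delta^3}{30},\qquad k=\lceil\eta^{-2}\rceil,\qquad T_0=\frac{\eta}{Q\sigma_m},\qquad D=\Big\lceil\log_{4/3}\frac4{T_0}\Big\rceil,\qquad\gamma=\frac\eta D .$$
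Let $h$ be the least integer with $5d\,(3/4)^{h/4}\le\eta$. Then $h\ge1$ and $2^h=(d/\varepsilon)^{O(1)}$. From now on, *polynomial* means $N^{(d/\varepsilon)^{O(1)}}$.

If intervals $J$ partition an interval $I$, we write $\operatorname{av}_J$ for the average with weights $|J|/|I|$.

## 3 Cutting a Viable Trajectory

### 3.1 Landmarks

The reachable set of (1) can contain exponentially many well-separated points (Section 5.1), so it cannot be gridded. If we are free to choose the instant of observation, far fewer points are needed.

**Proposition 1 (Landmarks).** *One can construct in polynomial time a finite set $\mathcal N\ni x^0$ in the unit ball with the following property. Let $x(\cdot)$ be any viable trajectory from $x^0$, and let $I$ be any compact interval of the horizon. Then there are a time $t$ in the middle third of $I$ and a point $a\in\mathcal N$ such that*
$$|x_i(t)-a_i|\le\delta^2\quad\text{for every }i\text{ with }\sigma_i|I|\ge\delta/2. \tag{4}$$

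*Proof.* Put $\zeta=\delta^2/4$ and $\ell=(2/\delta)\ln(2/\zeta)$. For a signal $r$ on $\mathbb R$ write
$$y_i[r](t)=\int G_i(t-s)B_ir(s)\,ds .$$
Extend the input $u$ by zero outside the horizon. Then $x_i(t)=G_i(t)x_i^0+y_i[u](t)$ on the horizon. For unstable coordinates this holds because $\tau=\infty$ and the trajectory is bounded.

Let $r_0$ equal $u$ within distance $\ell|I|$ of $I$, and zero elsewhere. Then $\int|r_0|^2\le(1+2\ell)|I|$. For $t\in I$ and $i$ as in (4),
$$|y_i[u-r_0](t)|\le2e^{-\sigma_i\ell|I|}\le\zeta .$$

*Step 1: a greedy decomposition.* Start from $r=r_0$ and process the blocks in the order $j=1,\dots,m$, from slow to fast. As long as some time $t_*$ and unit vector $v$ satisfy $v^\top y_j[r](t_*)>\zeta$, replace $r$ by $r-\zeta\kappa$, where
$$\kappa(s)=\sigma_j^{-1}B_j^\top G_j(t_*-s)^\top v .$$
We have $\int|\kappa|^2\le1/\sigma_j$ and $\int r^\top\kappa>\zeta/\sigma_j$. So each replacement lowers $\int|r|^2$ by at least $\zeta^2/\sigma_j$, and the process ends. If the replacements have data $(j_l,t_l,v_l)$, then
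$$\sum_l\frac1{\sigma_{j_l}}\le\frac{(1+2\ell)|I|}{\zeta^2}. \tag{5}$$

For $i\ge j$ the response of block $i$ to $\kappa$ is $\Gamma_{ij}(t-t_*)v$, where
$$\Gamma_{ij}(s)=\sigma_j^{-1}\int G_i(\theta)B_iB_j^\top G_j(\theta-s)^\top d\theta .$$
Set $\Gamma_{ij}=0$ for $i<j$, and let $\Gamma_j$ be the column with blocks $\Gamma_{ij}$. For $i\ge j$ we have $\sigma_i|\theta|+\sigma_j|\theta-s|\ge\frac12\sigma_i|\theta|+\frac12\sigma_j|s|$. Therefore
$$|\Gamma_{ij}(s)|\le4e^{-\sigma_j|s|/2}. \tag{6}$$

Just after block $i$ has been processed, $|y_i[r]|\le\zeta$ everywhere, and exactly the replacements with $j_l\le i$ have been made. Hence, for $t\in I$ and $i$ as in (4),
$$\Big|x_i(t)-G_i(t)x_i^0-\zeta\sum_l\Gamma_{ij_l}(t-t_l)v_l\Big|\le2\zeta. \tag{7}$$

*Step 2: a good instant.* Let $\omega_l(t)=e^{-\sigma_{j_l}|t-t_l|/4}$, whose integral is $8/\sigma_{j_l}$. By (5), some $t$ in the middle third of $I$ satisfies
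$$\sum_l\omega_l(t)\le H:=24(1+2\ell)/\zeta^2 .$$
By (6), the terms of (7) with $\omega_l(t)<1/(4H)$ contribute at most $\zeta\sum4\omega_l(t)^2\le\zeta$. There are at most $k_1=\lceil4H^2\rceil$ other terms. So the blocks in (4) are within $3\zeta$ of those of a vector
$$G(s_0)x^0+\zeta\sum_{l=1}^{k_1}\Gamma_{j_l}(s_l)v_l,\qquad s_0\ge0,\quad s_l\in\mathbb R,\quad|v_l|\le1. \tag{8}$$

The family (8) does not depend on $u$ or $I$, and $k_1=\varepsilon^{-O(1)}$. The Appendix constructs a $\zeta$-net of polynomial size for it. To obtain $\mathcal N$, project each block of each net point onto its unit ball, and add $x^0$. The projection does not increase the distance to $x_i(t)$. ∎

### 3.2 Sub-Interval Formulation

We now apply Proposition 1 recursively. A slight change of time ensures that only polynomially many interval lengths occur.

Let $M$ be the least power of two with $M\ge8(D+1)(Q+1)/\delta$. Let $\mathcal T$ be the set of $T\in[T_0/4,4]$ that are integer multiples of $2^{\lfloor\log_2T\rfloor}/M$. It has $O(MD)$ elements.

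**Proposition 2 (Reference Trees).** *Let $x^0\in\operatorname{Viab}_\tau(\mathcal K)$. There are an admissible input $u$ and a curve $x(\cdot)$ in $\mathcal K$, starting at $x^0$, with*
$$|\dot x_i-A_ix_i-B_iu|\le\delta\sigma_i\quad\text{a.e., for all } i. \tag{9}$$
*There is also a family of intervals with lengths in $\mathcal T$, called nodes, such that:*

1. *The horizon is partitioned into root nodes with lengths in $[1,4]$.*
2. *A node of length $T>T_0$ is split into two children of lengths at least $T/4$. The other nodes are leaves.*
3. *The right end of a finite horizon has the label $*$. Every other endpoint $t$ has a label $a(t)\in\mathcal N$, and $a(0)=x^0$. If such a $t$ is an endpoint of a node $I$ and $\sigma_i|I|\ge\delta$, then $|x_i(t)-a_i(t)|\le\delta^2$.*

*Proof.* Take a viable trajectory. We cut its time axis and give each interval a *nominal length* in $\mathcal T$.

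For $\tau=1$ the only root is $[0,1]$, with nominal length $1$. For $\tau=\infty$, apply Proposition 1 to $[0,3],[3,6],\dots$, where (4) covers all blocks. The resulting times, together with $0$, delimit roots with lengths in $[1,4]$. Round these lengths down in $\mathcal T$.

Cut each interval of nominal length $T>T_0$ at the time given by Proposition 1, and label the cut by the corresponding landmark. Suppose the cut lies at the fraction $f\in[\frac13,\frac23]$ of the interval. Let $T_1$ be a multiple of $2^{\lfloor\log_2T\rfloor}/M$ nearest to $fT$. Give the two parts the nominal lengths $T_1$ and $T-T_1$. Both lie in $\mathcal T\cap[T/4,3T/4]$, so the depth is at most $D$.

Each rounding multiplies the ratio of nominal to true length by a factor in $[1-2/M,1+2/M]$. There are at most $D+1$ roundings along a branch. Let $\varphi$ be the map from nominal time to true time that is affine on each leaf. By the choice of $M$, $|\varphi'-1|\le\delta/(Q+1)$.

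Compose the trajectory and its input with $\varphi$. Since $|A_ix_i+B_iu|\le(Q+1)\sigma_i$, this gives (9). Finally, an endpoint of $I$ is either an endpoint of a root or the cut of an ancestor of $I$. Such an ancestor has true length at least $|I|/2$, so item 3 follows from (4). ∎

## 4 The Approximation Scheme

The reference trees may have exponentially many nodes, but only polynomially many combinations of a length and two labels occur. It is not enough to store one input for each combination, because slower blocks respond to the accumulated effect of the inputs on many nodes. We store a library of inputs instead.

### 4.1 Comparing Inputs

Let $I$ be an interval of length $T$, identified with $[0,T]$ by translation. For signals $f,g\colon I\to\mathbb R^p$ put
$$\mu_i(f)=\frac1{\sigma_iT}\int_0^TE_i(T-s,s)B_if(s)\,ds,\qquad[f]_I=\max_i|\mu_i(f)|,$$
$$\langle f,g\rangle_I=\frac1T\int_0^Tf^\top g\,ds,\qquad\|f\|_I^2=\langle f,f\rangle_I .$$
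The seminorm $[f]_I$ measures the effect of $f$ on the blocks.

**Definition 2 (Atom).** An *atom* on $I$ is a signal $\phi(s)=\sigma_i^{-1}B_i^\top E_i(T-s,s)^\top v$, for some $i$ and some $|v|\le1$. We write $\mathcal S$ for the set of sums of $k$ atoms on the interval in question.

Atoms satisfy $|\phi(s)|\le1$, and a multiple of an atom by a number in $[-1,1]$ is an atom. By the semigroup law, the restriction of an atom to a subinterval is an atom there. Consequently
$$[f]_I=\max_{\phi\text{ atom}}\langle f,\phi\rangle_I\le\|f\|_I,\qquad[f]_I\le\operatorname{av}_J[f]_J\quad\text{for every partition of }I. \tag{10}$$

**Lemma 1 (Sparse Approximation [14–16]).**

*(a) If $\|f\|_I\le1$, there is $g\in\mathcal S$ with $[f-g]_I\le\eta$.*

*(b) Every convex combination of atoms is within $\eta$ of an average of $k$ atoms, in the norm $\|\cdot\|_I$.*

*Proof.* For (a), while the residual has inner product greater than $\eta$ with some atom $\phi$, subtract $\eta\phi$. Each step lowers the squared norm by at least $\eta^2$, so there are at most $k$ steps. For (b), average $k$ independent samples from the combination. The expected squared error is at most $1/k$. ∎

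**Lemma 2 (Independent Choices).** *Partition $I$ into finitely many intervals. Let $f$ be a random signal with $|f|\le2$ whose restrictions to these intervals are independent and have mean zero. Suppose $f$ vanishes on each interval longer than $\beta|I|$, where $\beta\le1$. Then some outcome satisfies $[f]_I\le5d\beta^{1/4}$.*

The proof is in the Appendix. What matters is that the bound does not depend on the number of blocks.

### 4.2 Plans

A *type* is a triple $(T,a,b)$ with $T\in\mathcal T$ and $a,b\in\mathcal N$. For a finite horizon we also allow $b=*$. In that case the system is stable, and we read $P_i^\perp b_i$ as $0$.

**Definition 3 (Plan).** If $T\le T_0$, a *plan* of type $(T,a,b)$ is a constant input on $[0,T]$ with value in $\mathcal U$. If $T>T_0$, it is a pair of plans of types $(T_1,a,c)$ and $(T_2,c,b)$, with $T_1+T_2=T$ and $T_1,T_2\ge T/4$. Their concatenated input $w$ must pass two tests for every subsystem with $\delta\le\sigma T<4\delta$.

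- **(T1)** Unless $b=*$, each block of the subsystem satisfies
$$|E_i(0,T)b_i-E_i(T,0)a_i-\sigma T\mu_i(w)|\le10\,\delta\sigma T.$$
- **(T2)** For $s=jT/(8Q)$, $0\le j\le8Q$, the vector with blocks $z_i(s)=E_i(s,T-s)(P_ia_i+P_i^\perp b_i)$ is within $7\delta$ of $\mathcal K_\sigma$.

We use the same letter for a plan and its input. For $\tau=1$, a *run* is a plan of type $(1,x^0,*)$. For $\tau=\infty$, a run is an infinite sequence of plans of types $(T_q,a^{q-1},a^q)$, $q\ge1$, with $T_q\ge1$ and $a^0=x^0$.

**Lemma 3 (Runs Are Safe).** *The input $w$ of a run meets requirement 2 of Problem 1.*

*Proof.* Fix a subsystem, and consider the maximal subplans with $\sigma T<4\delta$. They partition the horizon at times $0=s_0<s_1<\cdots$. Each has $\sigma T\ge\delta$, because it is either a plan of the run itself or at least a quarter as long as its parent. So each has passed (T1) and (T2).

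On such an interval, define $\hat x_i$ by the right side of (3), with boundary data $P_ia_i$, $P_i^\perp b_i$ and forcing $f=B_iw$. It solves (1) there and stays within $\sigma T<4\delta$ of $z_i$. Since $|\dot z_i|\le2Q\sigma$, test (T2) keeps $z$ within $8\delta$ of $\mathcal K_\sigma$ on the whole interval. Thus $\hat x$ stays within $12\delta$ of $\mathcal K_\sigma$.

The vector $b_i-\hat x_i(T)$ has only stable coordinates, and $a_i-\hat x_i(0)$ has only unstable ones. By (2), their difference is the vector bounded in (T1). So each has norm at most $40\delta^2$. (If $b=*$, then $\hat x_i(0)=a_i$ and the right end is not needed.) The jump $\Delta_q$ of $\hat x_i$ at $s_q$ therefore has norm at most $80\delta^2$. Put
$$x_i(t)=\hat x_i(t)-\sum_{q\ge1}G_i(t-s_q)\Delta_q .$$
The times $s_q$ are at least $\delta/\sigma$ apart, so the sum has norm at most $160\delta^2/(1-e^{-\delta})\le320\delta$. It cancels the jumps, so $x_i$ is an exact solution of (1).

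The subsystem thus stays within $332\delta\le\varepsilon$ of $\mathcal K_\sigma$. Moreover $P_ix_i(0)=P_ix_i^0$ and $|x_i(0)-x_i^0|\le321\delta$. Since $\mathcal K$ is a product over subsystems, the claim follows. ∎

Each node of Proposition 2 has a type, given by its length and its two labels.

**Lemma 4 (Nearby Inputs Pass).** *Let $u$ and a node $I$ be as in Proposition 2. If $[w-u]_I\le6\delta$, then $w$ passes the tests for the type of $I$, even with $9\delta$ and $6\delta$ in place of $10\delta$ and $7\delta$.*

*Proof.* For (T1), apply (2) to the reference curve. The label errors contribute at most $2\delta^2\le2\delta\sigma T$. The error in (9) contributes at most $\delta\sigma T$. Replacing $u$ by $w$ contributes at most $6\delta\sigma T$.

For (T2), equation (3) gives $|x_i-z_i|\le2\delta^2+(1+\delta)\sigma T\le6\delta$ on $I$. ∎

### 4.3 The Algorithm

For each $T\in\mathcal T$, grid the vectors $v$ of Definition 2 to accuracy $\gamma/(4k)$. This gives a set $\mathcal S'\subset\mathcal S$ of polynomial size that approximates every member of $\mathcal S$ uniformly to within $\gamma/4$. Fix also a partition of the plane into squares of side $\gamma/4$.

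**Algorithm 1 (Viability With a Shared Input).**

1. Construct $\mathcal N$ and $\mathcal T$.
2. For each type, in order of increasing $T$, build a *library* of plans as follows.
   - If $T\le T_0$: for each $g\in\mathcal S'$, store a constant $c\in\mathcal U$ that minimizes $[c-g]$ to within $\eta$. This is a convex program.
   - If $T>T_0$: list the *candidates*. These are all plans of the type obtained by joining plans from earlier libraries along a binary tree of depth at most $h$. For each pair $g,\chi\in\mathcal S'$ and each square, store one candidate $w$ with $([w-g],\langle w,\chi\rangle)$ in that square, if there is one.
3. Accept if the libraries contain a run, and return that run. Otherwise reject.

The pruning has the following property. For every candidate $w$ and all $g,\chi\in\mathcal S$, the library contains a plan $w'$ with
$$[w'-g]\le[w-g]+\gamma,\qquad\langle w',\chi\rangle\le\langle w,\chi\rangle+\gamma. \tag{11}$$
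Indeed, passing to $\mathcal S'$ and back costs at most $\gamma/2$, and the square costs at most $\gamma/4$.

### 4.4 Bounding the Approximation

A library represents a candidate only to a constant accuracy, of order $\eta$. Losing this much at each of the $D$ levels would be fatal. By (11), however, a distance to one member of $\mathcal S$ and the value of one linear functional are preserved almost exactly. We use this to pass through many levels at once. A loss of order $\eta$ then occurs only when a bounded potential drops.

Fix the objects of Proposition 2. For a node $I$, let $\rho(I)$ be the least value of $[w-u]_I$ over the library of its type. Put $\rho(I)=\infty$ if that library is empty.

**Proposition 3 (Errors Do Not Accumulate).** *Every node satisfies $\rho(I)\le\delta$.*

*Proof.* *Step 1: the potential.* For a list $\Phi=(\phi_1,\dots,\phi_q)$ of atoms on a node $J$, with $q\ge0$, put
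$$g_\Phi=\delta\sum_{l}\phi_l,\qquad c_J(\Phi)=\|u-g_\Phi\|_J^2+q\delta^2,\qquad F(J)=\min_\Phi c_J(\Phi).$$
The empty list shows that $0\le F\le1$. So the minimum is attained, and a minimizer has $q\le\delta^{-2}\le k$ and $g_\Phi\in\mathcal S$.

Lists can be restricted to subintervals. For any partition of $J$ into nodes $J'$ we therefore have
$$\operatorname{av}_{J'}c_{J'}(\Phi)=c_J(\Phi),\qquad\operatorname{av}_{J'}F(J')\le F(J). \tag{12}$$
Appending to $\Phi$ an atom that attains $[u-g_\Phi]_J$ gives
$$F(J)\le c_J(\Phi)-2\delta\big([u-g_\Phi]_J-\delta\big). \tag{13}$$
In particular, a minimizer satisfies $[u-g_\Phi]_J\le\delta$.

For a leaf put $\Psi(I)=-\delta^2/2$. For any other node let $\Psi(I)$ be the weighted average of $F$ over its two children. We prove by induction from the leaves that
$$\rho(I)\le14\eta\big(1+\Psi(I)/\delta^2\big). \tag{14}$$
This suffices, because the right side is at most $28\eta/\delta^2<\delta$.

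*Step 2: leaves.* Let $\bar u\in\mathcal U$ be the mean of $u$ on a leaf $I$. Since $|E_i(T-s,s)-\mathrm{Id}|\le|A_i|T_0\le\eta$, we have $[u-\bar u]_I\le2\eta$. By Lemma 1(a), some $g\in\mathcal S'$ has $[\bar u-g]_I\le2\eta$. The constant $c$ stored for this $g$ has $[c-g]_I\le3\eta$. Hence $\rho(I)\le7\eta$, which is (14).

*Step 3: stopping nodes.* Now let $I$ be a node that is not a leaf, and assume (14) for its proper descendants. The *pieces* of $I$ are its descendants $h$ levels down, together with any leaves reached earlier. They partition $I$.

For each piece $J$, fix a minimizing list $\Phi_J$ and put $g_J=g_{\Phi_J}$. Call a node $J'\subseteq J$ *quiet* if $[u-g_J]_{J'}\le2\delta$. The piece $J$ itself is quiet. Starting from $J$, split a node whenever it has two children and both are quiet. This produces a tree of quiet nodes, whose terminal nodes we call *stopping nodes*.

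Every stopping node $S\subseteq J$ satisfies
$$\Psi(S)\le c_S(\Phi_J)-\delta^2/2 .$$
If $S$ is a leaf, this holds because $c_S\ge0$. Otherwise $S$ has a child that is not quiet. On that child (13) gains at least $2\delta^2$, and the child has weight at least $1/4$.

Average over the stopping nodes of all pieces. The pieces refine the two children of $I$, so (12) gives
$$\operatorname{av}_S\Psi(S)\le\operatorname{av}_JF(J)-\delta^2/2\le\Psi(I)-\delta^2/2 .$$
Put $\bar\rho=\operatorname{av}_S\rho(S)$. By the induction hypothesis, $\bar\rho\le14\eta(1+\Psi(I)/\delta^2)-7\eta$. It remains to prove
$$\rho(I)\le\bar\rho+7\eta. \tag{15}$$

*Step 4: one functional at a time.* For each stopping node $S$, fix a library plan attaining $\rho(S)\le\delta$. Let $\chi$ be an average of $k$ atoms on $I$. On every subinterval, $\chi\in\mathcal S$ and $\langle f,\chi\rangle\le[f]$ for all $f$.

Let $J'$ be a node of height $t$ in the quiet tree of a piece $J$. We claim that its library contains a plan $w$ with
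$$[w-g_J]_{J'}\le3\delta+t\gamma,\qquad\langle w-u,\chi\rangle_{J'}\le\operatorname{av}_{S\subseteq J'}\rho(S)+t\gamma. \tag{16}$$

For $t=0$, use the fixed plan and the fact that $J'$ is quiet. For $t>0$, concatenate the plans obtained for the two children. By (10), the result satisfies (16) with $t-1$ in place of $t$. Since $J'$ is quiet and $t\gamma\le\eta$, it also satisfies $[w-u]_{J'}\le5\delta+\eta\le6\delta$. By Lemma 4 it is a candidate. Applying (11) to the restrictions of $g_J$ and $\chi$ proves the claim.

Let $\mathcal W_J$ be the finite set of library plans obtained in this way for the piece $J$, as $\chi$ varies. Each of them satisfies $[w-u]_J\le6\delta$. If $J$ is a leaf, $\mathcal W_J$ has one element.

Let $\mathcal C$ be the set of concatenations of one member of each $\mathcal W_J$. By (10) and Lemma 4, these pass the tests at $I$ and at all nodes between $I$ and its pieces. So every member of $\mathcal C$ is a candidate for the type of $I$. By (16), for every average $\chi$ of $k$ atoms,
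$$\min_{w\in\mathcal C}\langle w-u,\chi\rangle_I\le\bar\rho+\eta .$$

*Step 5: all functionals at once.* Since $\|w-u\|_I\le2$, Lemma 1(b) extends the last inequality to every convex combination $\chi$ of atoms, with $3\eta$ in place of $\eta$. The convex hulls of $\mathcal C$ and of the atoms are compact and finite-dimensional. The minimax theorem and (10) therefore give $\bar w\in\operatorname{conv}\mathcal C$ with
$$[\bar w-u]_I\le\bar\rho+3\eta .$$

On each piece $J$, independently, choose a random member of $\mathcal W_J$ whose mean is $\bar w|_J$. A piece longer than $(3/4)^h|I|$ is a leaf, so the choice there is deterministic. By Lemma 2 and the choice of $h$, some outcome $w\in\mathcal C$ has $[w-\bar w]_I\le\eta$.

Finally, use Lemma 1(a) to choose $g\in\mathcal S$ with $[w-g]_I\le\eta$. By (11), the library contains $w'$ with $[w'-g]_I\le2\eta$. Then $[w'-u]_I\le\bar\rho+7\eta$, which is (15). ∎

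### 4.5 Proof of Theorem 1

If $x^0$ is viable, Proposition 3 shows that the type of every root node has a nonempty library. These libraries contain a run, so $x^0$ is accepted. If $x^0$ is accepted, Lemma 3 gives requirement 2.

There are polynomially many types. Each library has $O(|\mathcal S'|^2k^2/\gamma^2)$ elements. A candidate is specified by a binary tree with at most $2^h=(d/\varepsilon)^{O(1)}$ leaves and a library plan at each leaf. So there are polynomially many candidates.

A plan is stored through pointers to earlier plans, together with its vectors $\mu_i(w)$. These vectors obey
$$T\mu_i(w_1w_2)=T_1E_i(T_2,0)\mu_i(w_1)+T_2E_i(0,T_1)\mu_i(w_2). \tag{17}$$
The tests and both pruning scores depend on $w$ only through them.

For $\tau=\infty$, finding a run means finding a cycle reachable from $x^0$ in a directed graph on $\mathcal N$. The returned input is then eventually periodic. The Appendix verifies that finite precision suffices. ∎

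## 5 Two Limiting Examples

Both examples hide a door in a thin wall.

**Theorem 2 (Lower Bounds).** *Consider deterministic algorithms for Problem 1 with $\tau=\infty$ that access $\mathcal K$ through a distance oracle. The following hold for stable systems with $n$ states that satisfy Assumption 1 with $d=Q=1$.*

*(a) If $\mathcal K$ need not be a product, then $2^{n-2}$ queries are necessary in the worst case for $\varepsilon=1/20$. This holds for a single input and a union of at most three boxes in the unit cube.*

*(b) Under Assumption 2, with $n-1$ inputs, $\binom{n-1}{r}$ queries are necessary in the worst case, for every positive integer $r<1/(16\varepsilon^2)$.*

### 5.1 A Constraint That Couples Time Scales

*Proof of Theorem 2(a).* Let $q=n-2$ and $\sigma_i=100^i$. Take
$$\dot x_i=\sigma_i(u-x_i),\quad i=0,\dots,q+1,\qquad|u|\le1,\qquad x^0=(1,0,\dots,0).$$
Put $\mathcal B=[0.9,1]\times[-1,1]^{q+1}$. For $s\in\{\pm1\}^q$ define
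$$\mathcal K_0=\{x\in\mathcal B: x_{q+1}\notin(0.6,0.8)\},\qquad\mathcal D_s=\{x\in\mathcal B:s_ix_i\ge\tfrac14\text{ for }1\le i\le q\}.$$

The state $x^0$ is not viable in $\mathcal K_0^{1/20}$. A trajectory in that set would have $x_0\ge0.85$ and $x_{q+1}\le0.65$ forever. But the time averages of both coordinates differ from that of $u$ by a quantity tending to zero.

The state $x^0$ is viable in $\mathcal K_0\cup\mathcal D_s$. For $i=1,\dots,q$ in turn, apply $u=s_i/2$ for a time $3/\sigma_i$. Then apply $u=1$ forever.

During the first $q$ phases, $|x_i|\le\frac12$ for all $i\ge1$. At the end of phase $i$, $|x_i-s_i/2|\le e^{-3}$. After a time $3/\sigma_{q+1}$ in the last phase, $x_{q+1}$ exceeds $0.8$ and remains above it. From the end of phase $i$ until that moment, $x_i$ moves by at most $2\sigma_i\sum_{j>i}3/\sigma_j\le6/99$. Likewise $x_0\ge1-6/99$ at all times. So the wall is crossed inside $\mathcal D_s$.

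For every $x$ we have $\operatorname{dist}(x,\mathcal K_0)\le\max\{\operatorname{dist}(x,\mathcal B),0.1\}$. Adding $\mathcal D_s$ can therefore change the oracle's answer only if $\operatorname{dist}(x,\mathcal D_s)<0.1$. This holds for at most one $s$. An algorithm that rejects on $\mathcal K_0$ after fewer than $2^q$ queries must also reject on some $\mathcal K_0\cup\mathcal D_s$, which is an error. ∎

These same dynamics, with any product constraint in the unit cube, are covered by Theorem 1. Their reachable set contains $2^q$ points at mutual distance at least $\frac12$. So Theorem 1 cannot be obtained by gridding the reachable set.

### 5.2 Dependence on the Accuracy

*Proof of Theorem 2(b).* Let $q=n-1$ and $\alpha=1/(4\sqrt r)>\varepsilon$. Take
$$\dot x_0=-x_0,\qquad \dot x_i=u_i-x_i\quad(1\le i\le q),\qquad |u|\le1,\qquad x^0=(1,0,\dots,0).$$
All rates equal one, so there is a single subsystem. Let $\mathcal K_0=\{x\in[0,1]^n:|x_0-\frac14|\ge\alpha\}$. For an $r$-element set $S\subseteq\{1,\dots,q\}$, let $\mathcal D_S$ be the set of $x\in[0,1]^n$ with $x_i\ge2\alpha$ for $i\in S$ and $x_i=0$ for the other $i\ge1$.

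Since $x_0$ passes through $\frac14$, the state $x^0$ is not viable in $\mathcal K_0^\varepsilon$. It is viable in $\mathcal K_0\cup\mathcal D_S$ under the input $u=r^{-1/2}\mathbf 1_S$. Indeed, for $i\in S$ we then have $x_i=4\alpha(1-x_0)\ge2\alpha$ once $x_0\le\frac12$.

As before, a query detects $\mathcal D_S$ only if it lies at distance less than $\alpha$ from $\mathcal D_S$. Such a query determines $S$, so $\binom qr$ queries are needed. ∎

## 6 Conclusions and Future Work

For hyperbolic blocks of bounded dimension and polynomially bounded quality factor, with constraints that factor over time scales, a shared input does not cause a curse of dimensionality at fixed relative margin. The loss of accuracy can be prescribed in advance, and no coupling has to be treated as an adversary. The product assumption of [4], in contrast, is essential.

The guarantee concerns the constraint margin. It does not bound the Hausdorff distance between kernels, which can jump when a nonconvex constraint is perturbed. The algorithm tests one initial state at a time, and its exponent is far larger than the lower bound of Theorem 2(b). We have not treated disturbances, or unstable blocks on a finite horizon. It is also open whether the dependence on $Q$ can be made polynomial in $\log Q$.

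## Appendix

**The net for (8).** Differentiating the definition of $\Gamma_{ij}$ gives, for $i\ge j$ and $s\ne0$,
$$\Gamma_{ij}'(s)=-\Gamma_{ij}(s)A_j^\top-\sigma_j^{-1}G_i(s)B_iB_j^\top .$$
By (6), this has norm at most
$$4Q\sigma_je^{-\sigma_j|s|/2}+\sigma_ie^{-\sigma_i|s|}\le\min\{5Q\sigma_m,\;4Q/|s|\}.$$
The same bound holds for $G_i'(s)$ when $s>0$. Both $\Gamma_{ij}(s)$ and $G_i(s)$ have norm at most $4e^{-\sigma_1|s|/2}$.

Put $\alpha=\zeta/(2k_1+2)$. Let $\Sigma$ consist of $0$ and the numbers
$$\pm\frac{\alpha}{10Q\sigma_m}\Big(1+\frac\alpha{8Q}\Big)^q,\qquad q=0,1,\dots,$$
up to the first whose modulus exceeds $2\sigma_1^{-1}\ln(16/\alpha)$. The set $\Sigma$ has polynomial size. By the bounds above, rounding $s$ toward zero in $\Sigma$ changes each matrix block by at most $\alpha/2$.

Round also each $v_l$ to an $\alpha/8$-net of its unit ball. Each term of (8) then changes by at most $\alpha$. We obtain a $\zeta/2$-net with at most $\big(m|\Sigma|\,O(\sqrt d/\alpha)^d\big)^{k_1+1}$ points. The remaining $\zeta/2$ allows for numerical error. ∎

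**Proof of Lemma 2.** Rescale time so that $I=[0,1]$, and extend $f$ by zero. Let $\hat f$ be its Fourier transform.

By the Sz.-Nagy dilation theorem [20], a contraction semigroup $e^{sL}$ on a Hilbert space is the compression of a unitary group. The spectral theorem then gives, for real scalar $\psi$ supported in $[0,1]$,
$$\Big|\int_0^1\psi(s)e^{sL}\,ds\Big|\le\sup_\omega|\hat\psi(\omega)|.$$
Expand $B_if/\sigma_i$ along the at most $d$ coordinate vectors of block $i$. Each of these is stable or unstable, and each coefficient has the form $b^\top f$ with $|b|\le1$. Applying the inequality to each term gives
$$[f]_I\le d\sup_\omega|\hat f(\omega)|.$$

Let $R(t)=\int f(s+t)^\top f(s)\,ds$. This function is even, is supported in $[-1,1]$, is bounded by $4$, and has Fourier transform $|\hat f|^2$.

Fix $t>\beta$, and write $\mathbb E\,R(t)^2$ as a double integral over $s,s'$. If $s'>s+\beta$, then $f(s)$ has mean zero and is independent of the triple $(f(s+t),f(s'),f(s'+t))$. So the expected integrand vanishes. The same holds with $s$ and $s'$ exchanged. The remaining region has area at most $2\beta$, and the integrand is at most $16$. Hence $\mathbb E\,R(t)^2\le32\beta$, and
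$$\mathbb E\sup_\omega|\hat f(\omega)|^2\le\int_{-1}^1\mathbb E|R(t)|\,dt\le8\beta+2\sqrt{32\beta}\le25\sqrt\beta .$$
Some outcome therefore has $[f]_I\le5d\beta^{1/4}$. ∎

**Finite precision.** The algorithm evaluates decaying matrix exponentials and integrals of products of two of them. These can be computed to any polynomial number of bits in polynomial time, by Taylor expansion on a short interval followed by repeated doubling. The convex programs at the leaves are second-order cone programs and need only accuracy $\eta$.

Equation (17) is a convex combination of contractions. So rounding errors in the stored vectors grow only additively over at most $D$ levels.

Every comparison has room for these errors. Lemma 4 gives $9\delta$ and $6\delta$ against the thresholds $10\delta$ and $7\delta$. Lemma 3 remains valid with thresholds $11\delta$ and $8\delta$, in which case its final bound is $365\delta<\varepsilon$. Property (11) has slack $\gamma/4$. Polynomially many bits therefore suffice.
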